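# Distributionally Robust Model Order Reduction within a Polylogarithmic Factor of the Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies model order reduction for stable discrete-time linear systems whose input has an unknown distribution in a Wasserstein ball. Liu, Kawano, Dou and Cao posed this problem as a Stackelberg game and bounded its value from above, without controlling the gap. We give a randomized algorithm, built from polynomially many semidefinite programs, that returns a stable model with at most $r$ states. Its worst-case mean-square error is within a factor $O(\log^5 r\log\log r)$ of the global optimum at the same order. The factor depends on neither the system nor the ball. We also show that a nearly logarithmic loss is unavoidable. Every constant factor is NP-hard, and a factor $o(\log r/\log\log r)$ would give quasi-polynomial algorithms for NP.

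## I. Introduction

A reduced model is accurate for the inputs it was designed for. When the input statistics are known only approximately, the designer must therefore judge a model by its worst error over a set of distributions. The resulting problem is nonconvex, and we ask how close to its optimum an efficient method can come.

*Literature review.* For a known distribution the problem is $H_2$ model reduction, where standard algorithms seek local optima [2]. Grigoriadis [3] described $H_2$-type reduction problems by rank-constrained matrix inequalities. Hankel-norm approximation can be solved exactly [4], [5] and has been used for lower bounds on the $H_2$ error [6]. Ghane and Hassibi [7] recently proved that exact $H_\infty$ reduction is NP-hard. Their result concerns another norm and does not exclude constant-factor approximation.

The closest work is that of Liu, Kawano, Dou and Cao [1], who introduced the robust problem. Their final theorem [1, Thm. 3.7] bounds the value of the game by designing for one covariance $\bar Q+\beta^\star I$ that dominates the whole ball. Such a bound can exceed the optimum by the factor $n-r$, where $n$ is the original order (Section V). To our knowledge, no earlier method for this problem has a guarantee relative to the optimum.

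*Contribution.* Theorem 3.4 replaces this one-sided bound by a polylogarithmic guarantee relative to the best stable model of the prescribed order. Theorem 3.5 shows that, under a standard complexity assumption, the best achievable factor grows at least like $\log r/\log\log r$.

*Organization.* Section II defines the problem, Section III states the results, and Section IV describes the algorithm. Section V gives an example and Section VI concludes. The longer proofs are in the appendices.

*Notation.* We write $|\cdot|$ for the Euclidean norm, $|v|_R^2=v^*Rv$, and $\|\cdot\|$, $\|\cdot\|_F$ for the operator and Frobenius norms. A Hermitian matrix $X$ has eigenvalues $\lambda_1(X)\ge\lambda_2(X)\ge\cdots$ and positive part $X_+$. The unit disc and circle are $\mathbb D$ and $\mathbb T$. Integrals and norms $\|\cdot\|_q$ on $\mathbb T$ use normalized arc length, and $H^2,H^\infty$ are the Hardy spaces. For $a\in\mathbb D$,
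$$b_a(z)=\frac{a-z}{1-\bar az},\qquad k_a(z)=\frac{\sqrt{1-|a|^2}}{1-\bar az}.$$
The map $b_a$ is its own inverse, and $\|k_a\|_2=1$. SDP means semidefinite program, and $\log=\log_2$.

## II. Distributionally Robust Model Order Reduction

Consider a real system and a real reduced model,
$$\Sigma:\ \begin{cases}x_{t+1}=Ax_t+Bu_t,\\ y_t=Cx_t,\end{cases}\qquad \hat\Sigma:\ \begin{cases}\hat x_{t+1}=\hat A\hat x_t+\hat Bu_t,\\ \hat y_t=\hat C\hat x_t,\end{cases}$$
with $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$. Both are asymptotically stable, and $\Sigma$ is minimal without loss of generality. As in [1], the inputs are i.i.d. with a law in
$$\mathbb W_\rho=\{\mathbb P:\ \mathbb P\text{ has mean zero},\ \mathcal W_2(\mathbb P,\mathcal N(0,\bar Q))\le\rho\},$$
where $\mathcal W_2$ is the 2-Wasserstein distance, $\bar Q\succeq0$ and $\rho>0$. Define
$$J(\hat\Sigma)=\sup_{\mathbb P\in\mathbb W_\rho}\lim_{t\to\infty}\mathbb E|y_t-\hat y_t|^2,\qquad \gamma_k=\inf\{J(\hat\Sigma):\hat\Sigma\text{ has order at most }k\}.$$

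**Problem 2.1.** Given $1\le r<n$, find a stable model of order at most $r$ for which $J(\hat\Sigma)/\gamma_r$ is small.

The game in [1] is defined through a sufficient matrix inequality $\Psi\prec0$. As printed, that inequality is infeasible: in the notation of [1], $[I,-I]\Psi[I,-I]^\top=A(P_{1,\mathcal D}-Z_{\mathcal D})A^\top\succeq0$. We therefore work with the error itself. Any valid error certificate at order $r$ is at least $\gamma_r$.

## III. Main Results

We first describe the attainable errors independently of the distribution, and then take the worst case.

### A. Model Order Reduction for a Known Distribution

If the input has covariance $Q$, the limiting mean-square error is $\operatorname{Tr}(QM)$, where
$$M=\sum_{j\ge0}(CA^jB-\hat C\hat A^j\hat B)^\top(CA^jB-\hat C\hat A^j\hat B).$$
Let $L\succ0$ solve $L-A^\top LA=C^\top C$, and define the convex cone
$$\mathcal K=\{X=X^\top\in\mathbb R^{n\times n}:\ A^\top XA\preceq X\}.$$
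It contains $L$, and its elements are positive semidefinite because $A$ is stable. The following lemma is a variant of the rank conditions in [3].

**Lemma 3.1.** *Let $k<n$.*

(a) *For every stable model of order at most $k$ there is $X\in\mathcal K$ with $X\preceq L$, $\operatorname{rank}(L-X)\le k$ and $B^\top XB\preceq M$.*

(b) *Let $X\in\mathcal K$ be positive definite, and let $X-L$ have at most $k$ negative eigenvalues. Then one Hankel-norm approximation gives a stable model of order at most $k$ with $M\preceq B^\top XB$.*

*Proof.* See Appendix I. ∎

### B. Model Order Reduction for an Uncertain Distribution

Gelbrich's bound [8] holds with equality for Gaussian laws. Hence the covariances occurring in $\mathbb W_\rho$ are exactly the matrices $FF^\top$ with $F\in\mathbb R^{m\times m}$ and $\|F-\bar Q^{1/2}\|_F\le\rho$. Thus $J=\phi(M)$, where
$$\phi(M)=\max\{\operatorname{Tr}(F^\top MF):\|F-\bar Q^{1/2}\|_F\le\rho\}.$$
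This function is monotone and sublinear. The S-lemma gives its known SDP representation (cf. [9]):
$$\phi(M)=\min_{\tau\ge0,\,Z}\left\{\tau(\rho^2-\operatorname{Tr}\bar Q)+\operatorname{Tr}Z:\begin{bmatrix}\tau I-M&\tau\bar Q^{1/2}\\ \tau\bar Q^{1/2}&Z\end{bmatrix}\succeq0\right\}.$$
For $M\succeq0$ we also have
$$\operatorname{Tr}(\bar QM)+\rho^2\|M\|\ \le\ \phi(M)\ \le\ 2\big(\operatorname{Tr}(\bar QM)+\rho^2\|M\|\big).\tag{1}$$
The upper bound follows from the triangle inequality. For the lower bound, average over $F=\bar Q^{1/2}\pm\rho ee^\top$, where $e$ is a leading unit eigenvector of $M$.

**Corollary 3.2.** *For $k<n$,*
$$\gamma_k=\min\{\phi(B^\top XB):X\in\mathcal K,\ X-L\text{ has at most }k\text{ negative eigenvalues}\}>0.$$
*Some minimizer satisfies $X\preceq L$ and $\operatorname{rank}(L-X)\le k$. For every $\varepsilon>0$, each feasible $X$ yields a model of order at most $k$ with $J\le(1+\varepsilon)\phi(B^\top XB)$.*

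*Proof.* A feasible $X$ is nonzero and its kernel is $A$-invariant. Controllability gives $B^\top XB\ne0$, so $\phi(B^\top XB)>0$. The last claim follows from Lemma 3.1(b), applied to $X+\eta L$ with small $\eta>0$. The rest follows from Lemma 3.1(a) and the compactness of $\{X\in\mathcal K:X\preceq L,\ \operatorname{rank}(L-X)\le k\}$. ∎

Replacing the rank by a trace, as in [10], gives the SDP
$$\underline\gamma_r=\min\{\phi(B^\top XB):X\in\mathcal K,\ X\preceq L,\ \operatorname{Tr}(I-L^{-1}X)\le r\}.\tag{2}$$
We use it for preprocessing.

**Lemma 3.3.** *We have $\underline\gamma_r\le\gamma_r$. For $r\le k<n$ and $\varepsilon>0$, a solution of (2) yields a stable model of order at most $k$ with*
$$J\le(1+\varepsilon)\frac{k+1}{k+1-r}\,\underline\gamma_r.$$

*Proof.* The special minimizer in Corollary 3.2 is feasible for (2). Now let $X$ solve (2), and let $x$ be the $(k+1)$-st smallest eigenvalue of $L^{-1}X$. All these eigenvalues lie in $[0,1]$, so $(k+1)(1-x)\le r$. Hence $\frac{k+1}{k+1-r}X$ is feasible in Corollary 3.2. ∎

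At $k=r$ this relaxation loses the factor $r+1$, and Section V shows that this loss occurs. Our main theorem reduces it to a polylogarithm. We count SDPs and standard matrix computations as exact operations and do not analyze rounding errors.

**Theorem 3.4.** *There are an absolute constant $c_1$ and a randomized algorithm that, for every instance of Problem 2.1, returns a stable model of order at most $r$ with*
$$J(\hat\Sigma)\le c_1(\log 2r)^5(\log\log 4r)\,\gamma_r.$$
*The expected number of SDPs and matrix computations, and their sizes, are polynomial in the dimensions of $\Sigma$.*

*Proof.* See Section IV and Appendices II and III. ∎

The lower bound is stated for rational data in the Turing model.

**Theorem 3.5.** *Let $\rho=1$ and $\bar Q=0$.*

(a) *For every $\alpha\ge1$ there is $\delta>0$ such that it is NP-hard to distinguish $\gamma_r\le1$ from $\gamma_{\lfloor(1+\delta)r\rfloor}>\alpha$.*

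(b) *There is $c_2>0$ such that no polynomial-time algorithm approximates $\gamma_r$ within $c_2\log r/\log\log r$ for all large $r$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(\nu^{O(\log\log\nu)})$, where $\nu$ is the input length. For randomized algorithms, replace $\mathrm{DTIME}$ by $\mathrm{BPTIME}$.*

*Proof.* See Appendix IV. ∎

The singular center is inessential. By (1), any $\bar Q$ with $\operatorname{Tr}\bar Q\le1$ changes every $\gamma_k$ by a factor of at most four. Also by (1), the error of a given model is easy to estimate within a constant factor, so the hardness extends to finding a model.

## IV. Solution by a Sequence of Convex Programs

Choose coordinates with $L=I$, and put
$$T=A^\top,\quad d=n-r,\quad \ell=5+\log n,\quad \kappa=2^{19}\ell^2,\quad\Lambda=12\kappa,\quad g=\ln(1+\Lambda).$$
By Corollary 3.2, we need a cheap $X\in\mathcal K$ with $\lambda_d(X)\ge1$. We build it in small increments under two potentials, in the manner of [11]. Progress is measured by the *deficit*
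$$\mathcal D(X)=\sum_{i=1}^d\max\Big\{0,\ \ln\frac{1+\Lambda}{1+\lambda_i(X)}\Big\}.$$
Cost is controlled by matrix exponential weights [12]. For a budget $\gamma>0$, set
$$B_0=\rho(BB^\top/\gamma)^{1/2},\qquad W_0=B\bar QB^\top/\gamma,\qquad \mathcal M(X)=B_0XB_0+\operatorname{Tr}(W_0X)I.$$
By (1), every $X\in\mathcal K$ satisfies
$$\gamma\|\mathcal M(X)\|\le\phi(B^\top XB)\le2\gamma\|\mathcal M(X)\|.\tag{3}$$

The basic increments are the Gramians
$$X_h=\sum_{j\ge0}T^jhh^*(T^*)^j,\qquad h\in\mathbb C^n.$$
They satisfy $X_h\preceq2\operatorname{Re}X_h\in\mathcal K$, where the real part is taken entrywise.

Let $\mu_1,\dots,\mu_n$ be the eigenvalues of $A$, and let $\theta=\prod_ib_{\mu_i}$, so that $\theta(T)=0$. The Takenaka–Malmquist functions $f_j=k_{\mu_j}\prod_{i<j}b_{\mu_i}$ form an orthonormal basis of $H^2\ominus\theta H^2$. The map $\Gamma_h:f\mapsto f(T)h$ on $H^2$ vanishes on $\theta H^2$ and satisfies $\Gamma_h\Gamma_h^*=X_h$. Therefore, with $N(h)=B_0[f_1(T)h,\dots,f_n(T)h]$,
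$$N(h)N(h)^*=B_0X_hB_0,\qquad k_a(T)hh^*k_a(T)^*\preceq X_h.\tag{4}$$
We search for $a$ in the set of $O(n^3)$ points
$$\mathcal A=\{b_{\mu_j}(z):\ 1\le j\le n,\ z\in\mathbb D\cap(200n)^{-1}(\mathbb Z+\mathrm i\mathbb Z)\}.$$

The key lemma extracts one useful increment from a solution that has $s$ useful directions. The increment costs about a $1/s$ share under any given linear price. It is also dominated by the solution, which controls its cost under all distributions at once.

**Lemma 4.1.** *Let $X^\star,R^{-1}\in\mathcal K$, and let $W\succeq0$ satisfy $\operatorname{Tr}(WX^\star)\le1$. Suppose that $R^{1/2}X^\star R^{1/2}$ has at least $s\ge1$ eigenvalues of size at least $1/4$. Then there are $h\in\mathbb C^n$ and $a\in\mathcal A$ with*
$$X_h\preceq X^\star,\qquad \operatorname{Tr}(WX_h)\le\ell^2/s,\qquad |k_a(T)h|_R^2\ge16/\kappa.$$

*Proof.* See Appendix II. ∎

---

**Algorithm 1: Robust reduction with budget $\gamma$**

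Initialize $X=0$.

**Step 1.** If $\lambda_d(X)\ge1$, return $X$. Otherwise let $U\in\mathbb R^{n\times d}$ contain orthonormal eigenvectors for $\lambda_1(X),\dots,\lambda_d(X)$, and set
$$s=\Big\lceil\frac{\mathcal D(X)}{4g}\Big\rceil,\qquad R=(I+X)^{-1},\qquad S=\frac{e^{\mathcal M(X)/(\Lambda\ell)}}{\operatorname{Tr}e^{\mathcal M(X)/(\Lambda\ell)}}.$$

**Step 2.** Minimize $\operatorname{Tr}(I-2U^\top YU)_+$ over $Y\in\mathcal K$ with $\mathcal M(Y)\preceq I$. If the minimum is less than $s-\frac12$, add $4\Lambda Y$ to $X$ and go to Step 1.

**Step 3.** For each $a\in\mathcal A$, put
$$q_a(h)=|k_a(T)h|^2+\operatorname{Tr}(W_0X_h)+s\ell^{-2}\operatorname{Tr}(S\mathcal M(X_h)),$$
and solve the following SDP in the Hermitian variable $\Omega=\mathbb E[hh^*]\succeq0$:
$$\max\ \mathbb E|k_a(T)h|_R^2\quad\text{s.t.}\quad\mathbb Eq_a(h)\le3,\quad \mathbb E[N(h)N(h)^*]\preceq I,\quad \mathbb E[N(h)^*N(h)]\preceq I.$$
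If every optimal value is below $16/\kappa$, reject the budget. Otherwise choose $a,\Omega$ with value at least $16/\kappa$.

**Step 4.** Write $\Omega=FF^*$ with $F^*k_a(T)^*Rk_a(T)F$ diagonal. Draw $h=F\xi$, with $\xi$ uniform in $\{\pm1\}^n$, until $q_a(h)\le12$ and $\|N(h)\|^2\le2\ell$. Add $2\kappa\operatorname{Re}X_h$ to $X$ and go to Step 1.

---

All expectations in Step 3 are linear in $\Omega$. The sign rounding in Step 4 is the method of Nemirovski, Roos and Terlaky [13], in the matrix form of [14].

## V. Numerical Example

The following example can be solved by hand. Take $A=0$, $B=C=I_n$, $\bar Q=0$ and $\rho=1$. Then $L=I$, $\mathcal K$ is the positive semidefinite cone, and $\phi(M)=\|M\|$. Corollary 3.2 gives $\gamma_k=1$ for every $k<n$.

In [1], $\beta^\star$ is the maximum of $\operatorname{Tr}(Q-\bar Q)$ over the ball, so the inflated covariance is $I$. By Lemma 3.1(a), every model of order $r$ has $\operatorname{Tr}M\ge n-r$. Any bound valid for the inflated covariance is therefore at least $(n-r)\gamma_r$. This ratio is unbounded even for $r=1$, whereas the factor in Theorem 3.4 is independent of $n$.

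The relaxation (2) has value $(n-r)/n$. Taking $n=k+1$ shows that the factor in Lemma 3.3 is sharp. In particular, Theorem 3.4 cannot be proved by comparison with the value of (2).

## VI. Conclusion

Wasserstein-robust model reduction can be solved at the prescribed order within a factor $O(\log^5r\log\log r)$. Under a standard complexity assumption, it cannot be solved efficiently within $o(\log r/\log\log r)$. The correct power of the logarithm remains open. The constants in Algorithm 1 are large, so at moderate orders Lemma 3.3 gives the better numerical bound.

## Appendix I: Proof of Lemma 3.1

Let $\mathcal Ox=(CA^jx)_{j\ge0}\in\ell^2$, and define $\hat{\mathcal O}$ likewise. Then $L=\mathcal O^*\mathcal O$, and $M$ is the Gram matrix of $\mathcal OB-\hat{\mathcal O}\hat B$.

(a) Let $\Pi$ be the orthogonal projection onto the range of $\hat{\mathcal O}$, and set $X=\mathcal O^*(I-\Pi)\mathcal O$. Then $L-X$ is positive semidefinite with rank at most $k$, and
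$$x^\top Xx=\min_{\hat x}\sum_{j\ge0}|CA^jx-\hat C\hat A^j\hat x|^2.$$
Dropping the term $j=0$ gives $X\succeq A^\top XA$. Taking $x=Bu$ and $\hat x=\hat Bu$ gives $B^\top XB\preceq M$.

(b) We use the Hankel-norm approximation theorem [4], [5]. For a stable real system with Hankel operator $\mathcal H$, explicit state-space formulas give a stable real system of order at most $k$ whose Hankel operator is at distance $\sigma_{k+1}(\mathcal H)$ from $\mathcal H$. Here $\sigma_{k+1}$ is the $(k+1)$-st singular value.

The matrix $X^{1/2}AX^{-1/2}$ is a contraction, and so is its transpose. Hence $X^{-1}-AX^{-1}A^\top=FF^\top$ for some $F$. The operator $\mathcal R=[F,AF,\dots]$ then satisfies $\mathcal R\mathcal R^*=X^{-1}$.

The squared Hankel singular values of $(A,F,C)$ are the eigenvalues of $X^{-1}L$, and at most $k$ of them exceed one. So there is a stable $(\hat A,\hat F,\hat C)$ of order at most $k$ with $\|\mathcal O\mathcal R-\hat{\mathcal O}\hat{\mathcal R}\|\le1$. Set $\hat B=\hat{\mathcal R}\mathcal R^*XB$. Then
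$$\mathcal OB-\hat{\mathcal O}\hat B=(\mathcal O\mathcal R-\hat{\mathcal O}\hat{\mathcal R})\mathcal R^*XB,$$
and hence $M\preceq B^\top X\mathcal R\mathcal R^*XB=B^\top XB$. ∎

## Appendix II: Proof of Lemma 4.1

Write $\|\cdot\|_R$ for the norm of an operator into $(\mathbb C^n,|\cdot|_R)$. Adjoints remain Euclidean.

Since $R^{-1}\in\mathcal K$, the matrix $R^{1/2}TR^{-1/2}$ is a contraction. Thus $R-T^*RT=D^*D$ for some $D$, and $\iota v=\sum_jz^jDT^jv$ is an isometry from $(\mathbb C^n,|\cdot|_R)$ into $H^2(\mathbb C^n)$. With $P_+$ the projection from $L^2$ onto $H^2$, comparison of coefficients gives
$$\iota\psi(T)v=P_+\big(\psi(\bar z)\,\iota v\big),\qquad\psi\in H^\infty.\tag{5}$$

The operator $\iota\Gamma_h$ has the Hankel matrix $(DT^{i+j}h)$. Treil's vector form of Bonsall's theorem [15, Thm. 1.1] states that a Hankel operator $\mathcal H$ from scalar $H^2$ to a vector-valued Hardy space satisfies $\|\mathcal H\|\le2\sqrt e\sup_a\|\mathcal Hk_a\|$. As $2\sqrt e<4$, for each $h$ there is $a\in\mathbb D$ with
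$$|k_a(T)h|_R\ge\tfrac14\|\Gamma_h\|_R.\tag{6}$$

**1) The finite set $\mathcal A$ suffices.** We claim that
$$\max_{a\in\mathcal A}|k_a(T)h|_R\ge\tfrac18\|\Gamma_h\|_R.\tag{7}$$
Normalize $\|\Gamma_h\|_R=1$ and take $a$ from (6). Since $\Gamma_h$ vanishes on $\theta H^2$,
$$\tfrac1{16}\le\operatorname{dist}(k_a,\theta H^2)^2=1-|\theta(a)|^2\le\sum_j\big(1-|b_{\mu_j}(a)|^2\big).$$
So some $z=b_{\mu_j}(a)$ has $1-|z|^2\ge1/(16n)$. Round both coordinates of $z$ toward zero to obtain a grid point $z'$, and put $a'=b_{\mu_j}(z')\in\mathcal A$. By Möbius invariance,
$$\operatorname{dist}(k_a,\mathbb Ck_{a'})=|b_{a'}(a)|=\frac{|z-z'|}{|1-\overline{z'}z|}\le\frac{16\sqrt2}{200}<\frac18.$$
Thus $k_a$ is within $1/8$ of $ck_{a'}$ for some $|c|\le1$, and (7) follows.

**2) A kernel estimate.** Let $\Theta$ be a product of $s\le n$ factors $I+(b_{a_j}-1)e_je_j^*$ with unit vectors $e_j$. Scalar Blaschke products are included. Put
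$$K_\Theta(z,\zeta)=\frac{I-\Theta(z)\Theta(\zeta)^*}{1-z\bar\zeta}.$$
We claim that
$$\text{the operator on }L^2(\mathbb T)\text{ with kernel }\|K_\Theta(z,\zeta)\|\text{ has norm at most }\ell.\tag{8}$$
The measure $\sigma=\sum_j|b_{a_j}'(z)|\,|dz|$ has mass $2\pi s$. Since $\Theta$ is unitary on $\mathbb T$, any two distinct points of an arc $E$ satisfy
$$\|K_\Theta(z,\zeta)\|=\frac{\|\Theta(z)-\Theta(\zeta)\|}{|z-\zeta|}\le\frac{\min\{2,\sigma(E)\}}{|z-\zeta|}.$$

Between any two disjoint arcs, the kernel $1/|z-\zeta|$ has norm at most $1/2$. To see this, send one arc onto the negative half-line by a Möbius map, which preserves $\sqrt{|dz||d\zeta|}/|z-\zeta|$. Hilbert's inequality for $1/(x+y)$ gives the bound $\pi$ for arc length, hence $1/2$ for normalized arc length.

Now bisect $\mathbb T$ repeatedly into arcs of equal $\sigma$-mass. Group pairs of distinct points by the last generation $i\ge0$ in which they share an arc. The operator of generation $i$ is block diagonal over the arcs of that generation, and each block only couples the two halves of its arc. Its norm is therefore at most $\min\{1,\pi s2^{-i}\}$. The sum over $i$ is at most $\log(\pi s)+3\le\ell$, which proves (8).

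**3) Testing with constant directions.** For $H\in\mathbb C^{n\times n}$ and $w=\sum_jw_jz^j\in H^2(\mathbb C^n)$, let
$$\Gamma w=\sum_jT^jHw_j=\int(I-\bar\zeta T)^{-1}Hw(\zeta)\,d\zeta.$$
We claim that there are $a\in\mathbb D$ and a unit vector $e$ with
$$|\Gamma(k_ae)|_R\ge\|\Gamma\|_R/(8\ell).\tag{9}$$
Logarithmic losses in such tests are known; see [15], [16]. We derive this version from (8).

Let $\mathcal I$ be the operator with the continuous symmetric kernel $|K_\theta|$. By (8), $\omega=\sum_{j\ge0}(\mathcal I/2\ell)^j1$ converges in $L^2$. Since $\omega=1+\mathcal I\omega/(2\ell)$, it is continuous, $\omega\ge1$, and $\mathcal I\omega\le2\ell\omega$. Let $O$ be an outer function with $|O|^2=\omega$ on $\mathbb T$. For $\zeta\in\mathbb T$, the function $K_\theta(\cdot,\zeta)$ has no zeros in $\mathbb D$, so we may define the $H^\infty$ functions
$$\chi_\zeta=K_\theta(\cdot,\zeta)^{1/2}\frac{O}{\sqrt{\omega(\zeta)}},\qquad\psi_\zeta=K_\theta(\cdot,\zeta)^{1/2}\frac{\sqrt{\omega(\zeta)}}{O}.$$
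They satisfy $\|\chi_\zeta\|_2^2\le2\ell$ and $\int|\psi_\zeta(z)|^2d\zeta\le2\ell$ for almost every $z\in\mathbb T$. Moreover $\psi_\zeta(T)\chi_\zeta(T)=(I-\bar\zeta T)^{-1}$, because $\theta(T)=0$.

Put $\eta=\max_{|e|=1}\|\Gamma_{He}\|_R$ and $y_\zeta=\chi_\zeta(T)Hw(\zeta)$. Then $|y_\zeta|_R^2\le2\ell\eta^2|w(\zeta)|^2$ and $\Gamma w=\int\psi_\zeta(T)y_\zeta\,d\zeta$. By (5) and Cauchy–Schwarz,
$$|\Gamma w|_R^2\le\int\Big|\int\psi_\zeta(\bar z)(\iota y_\zeta)(z)\,d\zeta\Big|^2dz\le2\ell\int|y_\zeta|_R^2\,d\zeta\le4\ell^2\eta^2\|w\|_2^2.$$
Together with (6), this proves (9).

**4) A subspace on which $\Gamma$ is large.** Now choose $H$ with $HH^*=X^\star-TX^\star T^*$, so that $\Gamma\Gamma^*=X^\star$. By hypothesis, $|\Gamma w|_R\ge\frac12\|w\|_2$ on an $s$-dimensional subspace.

We choose Blaschke factors greedily, as in adaptive Fourier decomposition [17]. Start from $\Theta_0=I$. For $j\le s$, the space $\Theta_{j-1}H^2(\mathbb C^n)$ has codimension $j-1<s$. Hence $w\mapsto\Gamma(\Theta_{j-1}w)$ has norm at least $1/2$. This map has the form considered in part 3, with $H$ replaced by the matrix obtained by applying $\Gamma$ to the columns of $\Theta_{j-1}$. By (9) there are $a_j,e_j$ such that
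$$u_j=\Theta_{j-1}k_{a_j}e_j\quad\text{satisfies}\quad|\Gamma u_j|_R\ge1/(16\ell).$$
Set $\Theta_j=\Theta_{j-1}(I+(b_{a_j}-1)e_je_j^*)$. Each $u_j$ is a unit vector in $\Theta_{j-1}H^2\ominus\Theta_jH^2$, so these functions are orthonormal. Telescoping gives
$$K(z,\zeta):=K_{\Theta_s}(z,\zeta)=\sum_{j=1}^su_j(z)u_j(\zeta)^*.$$
Let $w_{\zeta,i}$ be the $i$-th column of $K(\cdot,\zeta)$. By orthonormality,
$$\int\sum_i\|w_{\zeta,i}\|_2^2\,d\zeta=s,\qquad\int\sum_i|\Gamma w_{\zeta,i}|_R^2\,d\zeta=\sum_j|\Gamma u_j|_R^2\ge\frac s{256\ell^2}.\tag{10}$$

**5) Extraction of $h$.** Put $G(z)=W^{1/2}(I-\bar zT)^{-1}H$, so that $\int\|G\|_F^2=\operatorname{Tr}(WX^\star)\le1$. Minkowski's inequality and (8) give
$$\int\sum_i\|Gw_{\zeta,i}\|_1^2\,d\zeta\le\int\Big(\int\|G(z)\|_F\|K(z,\zeta)\|\,dz\Big)^2d\zeta\le\ell^2.$$
Let $\beta=s/\ell^2$. The total of $\|w_{\zeta,i}\|_2^2+\beta\|Gw_{\zeta,i}\|_1^2$ over $\zeta$ and $i$ is then at most $2s$. By (10), a suitable multiple $w$ of some $w_{\zeta,i}$ satisfies
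$$\|w\|_2^2+\beta\|Gw\|_1^2=1,\qquad|\Gamma w|_R^2\ge1/(512\ell^2).$$
Let $f$ be an outer function with $|f|^2=|w|^2+\beta\|Gw\|_1|Gw|$ on $\mathbb T$. It exists because $\ln|w|$ is integrable. Then $\|f\|_2=1$. By Smirnov's theorem, $\varphi=w/f$ lies in $H^\infty(\mathbb C^n)$. The choice of $|f|$ gives $\|\varphi\|_\infty\le1$ and $\|G\varphi\|_2^2\le1/\beta$.

Set $h=\Gamma\varphi$. Then $\Gamma_hu=\Gamma(\varphi u)$ for all $u\in H^2$. Multiplication by $\varphi$ is a contraction, so $X_h\preceq\Gamma\Gamma^*=X^\star$. Next, $W^{1/2}T^jh=\int z^jG\varphi$, so Bessel's inequality gives
$$\operatorname{Tr}(WX_h)\le\|G\varphi\|_2^2\le\ell^2/s.$$
Finally, $\Gamma_hf=\Gamma w$ gives $\|\Gamma_h\|_R^2\ge1/(512\ell^2)$. By (7), some $a\in\mathcal A$ has $|k_a(T)h|_R^2\ge2^{-15}\ell^{-2}=16/\kappa$. ∎

## Appendix III: Proof of Theorem 3.4

Every iterate $X$ of Algorithm 1 lies in $\mathcal K$, and so does $R^{-1}=L+X$. While $\lambda_d(X)<1$, we have $1\le\mathcal D(X)\le dg$.

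**1) A budget $\gamma\ge\gamma_r$ is never rejected.** Let $X^\star$ be the special minimizer in Corollary 3.2 for $k=r$. Then $VV^\top\preceq X^\star\preceq I$ for some $V\in\mathbb R^{n\times d}$ with orthonormal columns. By (3), $\mathcal M(X^\star)\preceq I$, so $X^\star$ is feasible in Step 2.

If Step 3 is reached, then $\operatorname{Tr}(I-2U^\top X^\star U)_+>s-1$. Hence $U^\top X^\star U$ has at least $s$ eigenvalues below $1/2$, and so does $U^\top VV^\top U$. Since $U^\top V$ is square, the same holds for $V^\top UU^\top V$.

As $\lambda_{d+1}(X)<1$, we have $R\succeq\frac12(I-UU^\top)$. It follows that $V^\top RV$ has at least $s$ eigenvalues above $1/4$. So does $R^{1/2}X^\star R^{1/2}\succeq R^{1/2}VV^\top R^{1/2}$.

Apply Lemma 4.1 with $W=B_0SB_0+W_0$, for which $\operatorname{Tr}(WX^\star)=\operatorname{Tr}(S\mathcal M(X^\star))\le1$. By (4), the resulting $h$ has $\|N(h)\|\le1$, and each of the three terms of $q_a(h)$ is at most one. Thus $\Omega=hh^*$ is feasible in Step 3, with value at least $16/\kappa$.

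**2) Each draw in Step 4 succeeds with probability at least $1/2$.** Markov's inequality gives $\Pr[q_a(h)>12]\le1/4$. We also use the matrix Rademacher bound [18]: if $n\times n$ matrices satisfy $\sum N_iN_i^*\preceq I$ and $\sum N_i^*N_i\preceq I$, then
$$\Pr\Big[\Big\|\sum\xi_iN_i\Big\|\ge u\Big]\le2ne^{-u^2/2}.$$
It gives $\Pr[\|N(h)\|^2>2\ell]\le2ne^{-\ell}<1/4$.

By the choice of $F$, the value $|k_a(T)h|_R^2$ equals its mean for every $\xi$. Hence the accepted increment $Z=2\kappa\operatorname{Re}X_h$ and the vector $v=\sqrt\kappa\,k_a(T)h$ satisfy
$$Z\succeq vv^*,\qquad|v|_R^2\ge16,\qquad|v|^2\le\Lambda,\tag{11}$$
$$\operatorname{Tr}(S\mathcal M(Z))\le2\Lambda\ell^2/s,\qquad\|\mathcal M(Z)\|\le2\kappa(2\ell+12)\le\Lambda\ell.\tag{12}$$

**3) An update in Step 2 halves the deficit.** Each eigenvalue of $U^\top YU$ below $1/4$ contributes more than $1/2$ to the objective, so there are at most $2(s-1)$ of them. Thus $X+4\Lambda Y$ has at least $d-2(s-1)$ eigenvalues of size at least $\Lambda$. Its deficit is at most $2(s-1)g<\mathcal D(X)/2$.

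**4) An update in Step 4 lowers the deficit by at least one.** By monotonicity it suffices to consider $X+vv^*$. Let $\lambda_i$ and $\lambda_i'$ be the eigenvalues of $X$ and $X+vv^*$. The determinant lemma, (11) and the interlacing inequality $\lambda_i'\le\lambda_{i-1}$ give
$$\sum_{i=1}^n\ln\frac{1+\lambda_i'}{1+\lambda_i}=\ln(1+|v|_R^2)\ge\ln17,\qquad\sum_{i>d}\ln\frac{1+\lambda_i'}{1+\lambda_i}\le\ln\frac{1+\lambda_d}{1+\lambda_n}\le\ln2.$$
Each summand of $\mathcal D$ equals $\ln(1+\max\{\lambda_i,\Lambda\})-\ln(1+\lambda_i)$. The first terms increase in total by at most $\sum_i(\lambda_i'-\lambda_i)/(1+\Lambda)=|v|^2/(1+\Lambda)\le1$. So the deficit drops by at least $\ln(17/2)-1>1$.

There are therefore at most $1+\log(ng)$ updates in Step 2 and at most $ng$ in Step 4. Before the $j$-th last update in Step 4, the deficit is at least $j$. Summing over these updates gives
$$\sum\frac1s\le4g\,(1+\ln(ng)).\tag{13}$$

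**5) The total cost.** Every increment $Z$ of either kind satisfies $0\preceq\mathcal M(Z)\preceq\Lambda\ell I$. The Golden–Thompson inequality and the bound $e^x\le1+2x$ on $[0,1]$ give
$$\operatorname{Tr}e^{\mathcal M(X+Z)/(\Lambda\ell)}\le\Big(1+\frac{2\operatorname{Tr}(S\mathcal M(Z))}{\Lambda\ell}\Big)\operatorname{Tr}e^{\mathcal M(X)/(\Lambda\ell)}.$$
In Step 2 we have $\operatorname{Tr}(S\mathcal M(Z))\le4\Lambda$. Take logarithms, sum over the updates, and use (12) and (13). For any budget, a returned $X$ satisfies
$$\|\mathcal M(X)\|\le\Lambda\ell\ln n+8\Lambda(1+\log(ng))+16\Lambda\ell^2g(1+\ln(ng))=O(\ell^5\log\ell).$$

By Lemma 3.3, $\underline\gamma_r\le\gamma_r\le(r+1)\underline\gamma_r$. Run the algorithm with $\gamma=2^j\underline\gamma_r$ for $j=0,1,\dots$ until it returns a matrix. By part 1, this takes $O(\log2r)$ runs and ends with $\gamma\le2\gamma_r$. Corollary 3.2 and (3) then give a model of order at most $r$ with $J=O(\ell^5\log\ell)\gamma_r$. This proves the theorem when $n<2r$.

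**6) Removing the dependence on $n$.** If $n\ge2r$, first apply Lemma 3.3 with $k=2r-1$ and $\varepsilon=1$. This gives a model $\Sigma_1$, which we take to be minimal, with $J(\Sigma_1)\le4\gamma_r$. If its order is at most $r$, we are done.

Otherwise, note that $\sqrt J$ is a seminorm of the error impulse response, being a supremum of seminorms. Hence the optimal order-$r$ error for approximating $\Sigma_1$ is at most $9\gamma_r$. Apply part 5 to $\Sigma_1$ and use the triangle inequality once more. ∎

## Appendix IV: Proof of Theorem 3.5

We pass through a problem of selecting items with small overlap, in the spirit of the hardness proofs for vector scheduling [19], [20]. We then realize that problem by a linear system.

**1) Selecting items.** Fix an integer $\Delta\ge2$. We use Label Cover hardness, which follows from the PCP theorem and parallel repetition [21]; see [20, Thm. 2.7]. A 3-SAT formula of size $\nu$ can be transformed in time $\nu^{O(\log\Delta)}$ into a biregular bipartite graph whose edges $xy$ carry maps $\pi_{xy}$ from left labels to right labels. Degrees and label sets have size $\Delta^{O(1)}$. An edge is satisfied when $\pi_{xy}$ sends the label of $x$ to that of $y$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise every labeling satisfies less than a fraction $1/(2\Delta^2)$ of the edges.

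Let $d$ be the number of left vertices. The *items* are the $N=d\Delta^{O(1)}$ pairs $(x,\sigma)$ of a left vertex and a label. Form sets $E_1,\dots,E_m$ of three kinds:

- all singletons;
- for each left vertex $x$, the set of all items $(x,\cdot)$;
- for each right vertex $y$, every set of $\Delta$ items $(x,\sigma)$ with $x$ adjacent to $y$ and pairwise distinct values $\pi_{xy}(\sigma)$.

If the formula is satisfiable, the $d$ items of a satisfying labeling meet every $E_j$ at most once.

If it is unsatisfiable, every collection of at least $d/2$ items meets some $E_j$ at least $\Delta$ times. Suppose otherwise. Then more than $d/(2\Delta)$ left vertices have a selected label, and every right vertex sees fewer than $\Delta$ projected labels. Give each such left vertex one of its selected labels, and each right vertex a uniformly random label among those it sees. In expectation, more than a fraction $1/(2\Delta^2)$ of the edges is satisfied, a contradiction.

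Each set intersects at most $\Delta^{O(\Delta)}$ others. Greedy coloring therefore gives levels $\chi(j)\in\{1,\dots,q\}$, with $q=\Delta^{O(\Delta)}$, such that intersecting sets have different levels. We reserve level $q$ for the singletons.

**2) The system.** Put $n=N(q+1)$ and $r=n-d$. For item $i\in\{1,\dots,N\}$, let
$$\epsilon_i=(4n)^{-i},\qquad a_i=\frac{1-\epsilon_i^2}{1+\epsilon_i^2},\qquad s_i=\sqrt{1-a_i^2}=\frac{2\epsilon_i}{1+\epsilon_i^2}.$$
For $i\ne i'$,
$$\omega_{ii'}:=\frac{s_is_{i'}}{1-a_ia_{i'}}=\frac{2\epsilon_i\epsilon_{i'}}{\epsilon_i^2+\epsilon_{i'}^2}\le\frac1{2n},\qquad b_{a_{i'}}(a_i)^2=1-\omega_{ii'}^2.\tag{14}$$
Let $S$ be the shift on $\mathbb R^{q+1}$ with $Se_l=e_{l-1}$ and $Se_0=0$. Each item has its own copy of this space, with basis $e_{i,0},\dots,e_{i,q}$. With $\mu=n\Delta$, define
$$A=\bigoplus_ib_{a_i}(S),\qquad C=\bigoplus_is_i\begin{bmatrix}e_0^\top\\ \mu e_1^\top\end{bmatrix}(I-a_iS)^{-1},$$
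and let the $j$-th column of $B$ be $B_j=\sum_{i\in E_j}e_{i,\chi(j)}$. These data are rational, with bit length polynomial in $n$ and $m$, and $A$ is stable.

For real $a\in\mathbb D$ and stable $F$, direct expansion gives
$$X-b_a(F)^\top Xb_a(F)=(1-a^2)(I-aF)^{-\top}(X-F^\top XF)(I-aF)^{-1}.\tag{15}$$
Let $P$ be the orthogonal projection onto $\operatorname{span}\{e_{i,0}\}$. Applying (15) blockwise with $F=S$ shows that
$$L=I+\mu^2(I-P).$$
So the system is observable. It is controllable because every $e_{i,q}$ is a column of $B$, and $b_{a_i}(A)$ acts as $S$ on block $i$. Recall that $\phi(M)=\|M\|$ here.

**3) A satisfiable formula gives $\gamma_r\le1$.** Let $\mathcal J$ consist of the $d$ items of a satisfying labeling, and let $X$ be the orthogonal projection onto their blocks. By (15), $X\in\mathcal K$. The diagonal matrix $X-L$ has exactly $r$ negative entries. Since intersecting sets have different levels, $B^\top XB$ is diagonal, with entries $|E_j\cap\mathcal J|\le1$. Now apply Corollary 3.2.

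**4) An unsatisfiable formula gives $\gamma_k\ge\Delta/12$ for $k\le r+d/2$.** Suppose that $X$ is feasible in Corollary 3.2 and $\|B^\top XB\|<\Delta/12$. By (15), each $b_{a_i}(A)$ is a contraction for the seminorm $|\cdot|_X$. Hence $|e_{i,l}|_X^2\le|e_{i,q}|_X^2<\Delta/12$ for all $i,l$, and so $\|X\|\le n\Delta/12$.

Let $X_0$ be the $N\times N$ matrix with entries $x_{ii'}=e_{i,0}^\top Xe_{i',0}$. From $X\preceq2PXP+2(I-P)X(I-P)$ and $\mu^2\ge2\|X\|$, we obtain
$$X-L\preceq(2X_0-I)\oplus(-I).$$
The left side has at least $n-k\ge d/2$ nonnegative eigenvalues. Thus $X_0$ has at least $d/2$ eigenvalues of size at least $1/2$.

Since $Ae_{i,0}=a_ie_{i,0}$ and $X\in\mathcal K$, the matrix $\big((1-a_ia_{i'})x_{ii'}\big)$ is positive semidefinite. This gives $|x_{ii'}|\le\omega_{ii'}\sqrt{x_{ii}x_{i'i'}}$, and by (14),
$$\tfrac12\operatorname{diag}(x_{ii})\preceq X_0\preceq\tfrac32\operatorname{diag}(x_{ii}).$$
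Therefore $\mathcal J=\{i:x_{ii}\ge1/3\}$ has at least $d/2$ elements. By part 1, $|E_j\cap\mathcal J|\ge\Delta$ for some $j$.

Let $\vartheta=\prod_ib_{a_i}$. Then
$$\vartheta(A)^{\chi(j)}B_j=\sum_{i\in E_j}\tau_ie_{i,0},\qquad\tau_i=\prod_{i'\ne i}b_{a_{i'}}(a_i)^{\chi(j)},$$
and (14) gives $\tau_i^2\ge1-Nq/(4n^2)\ge1/2$. As $\vartheta(A)$ is a contraction for $|\cdot|_X$,
$$\|B^\top XB\|\ge|B_j|_X^2\ge\tfrac12\sum_{i\in E_j}\tau_i^2x_{ii}\ge\Delta/12,$$
a contradiction.

**5) Choice of parameters.** For (a), take a constant $\Delta>12\alpha$. The reduction runs in polynomial time, and $d/(2r)\ge\Delta^{-O(\Delta)}$ supplies $\delta$.

For (b), take $\Delta=\lceil\log\nu\rceil$. The instance has size $\nu^{O(\log\Delta)}\Delta^{O(\Delta)}=\nu^{O(\log\log\nu)}$. Hence $\log r=O(\Delta\log\Delta)$, and the gap $\Delta/12$ is $\Omega(\log r/\log\log r)$. ∎
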